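\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand\ZZ{\mathbb Z}
\newcommand\RR{\mathbb R}
\newcommand\one{\mathbf 1}
\newcommand\Rows{\mathcal R}
\newcommand\Cols{\mathcal C}
\newcommand\Lens{\mathcal L}
\newcommand\pad[1]{\langle #1\rangle}
\newcommand\floor[1]{\lfloor #1\rfloor}
\newcommand\ceil[1]{\lceil #1\rceil}

\title{Computing the classical Hough transform\\ in $O(n^{8/3-\delta})$ additions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that the classical Hough transform of an $n\times n$ image, taken over the exact digital straight lines with integer shift and elevation, has a summation circuit of size $O(n^{8/3-\delta})$ and depth $O(\log n)$, where $\delta=10^{-15}$. The circuit uses additions only. This improves the exponent in Khanipov's bound $O(n^3/\log n)$ and in the later bound $O(n^{8/3})$ of Nikolaev et al. The proof arranges small pieces of the transform so that their rows and columns meet in blocks of ones, and uses these blocks to run a fast matrix multiplication algorithm without subtraction. For idempotent operations, such as the maximum along a line, the same arrangement gives size $O(n^{21/8+\varepsilon})$ for every $\varepsilon>0$. The results are asymptotic, and the hidden constants are very large.
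\end{abstract}

\section{Introduction}

The classical Hough transform assigns to each digital straight line the sum of the pixel values on it. For an $n\times n$ image it suffices, by symmetry, to consider the lines
\begin{equation}\label{eq:lines}
y=\left[\frac{e}{n-1}\,x\right]+s,\qquad e=0,1,\dots,n-1,\quad s\in\ZZ,
\end{equation}
where $e$ is the \emph{elevation}, $s$ is the \emph{shift} and $[t]=\floor{t+\frac12}$. Summing every line separately takes $\Theta(n^3)$ additions. We ask how far this number can be reduced by reusing partial sums. This is an instance of the ensemble computation problem, or equivalently a question about the SUM-complexity of a Boolean matrix~\cite{JS}.

If the lines may be replaced by approximations, almost quadratic algorithms exist. The fast Hough transform of Brady and Yong~\cite{BY} takes $O(n^2\log n)$ additions, and a variant with bounded deviation from the true lines takes $O(n^2\log^3n)$~\cite{KN}. For the exact lines, Khanipov proved the lower bound $\Omega(n^2\log n)$~\cite{Klow} and the upper bound $O(n^3/\log n)$~\cite[Section~5.3]{K}. Nikolaev, Ershov, Kroshnin, Limonova, Mukovozov and Faradzhev~\cite{ASD} then reached $O(n^{8/3})$ additions for exact digital straight segments (for $n$ a power of $8$; see also the comparison in~\cite[Section~2]{KN}). This is the best earlier bound for additions only that we know of.

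The exponent $8/3$ has a geometric explanation. The transform splits into $O(n^2)$ problems, each asking for the sums over about $K=\sqrt n$ halfplanes in a set of about $K$ points. Standard range searching methods solve such a problem in about $K^{4/3}$ additions~\cite{Mat}. For triangles in place of halfplanes this is optimal in the worst case, up to logarithmic factors~\cite{Cha}.

In this paper we go below that exponent. Theorem~\ref{thm:main} computes the lines of $E$ elevations on a $w\times h$ image in
\[
O\bigl(h\,(E+\sqrt w)\,w^{2/3-\delta}\bigr),\qquad \delta=10^{-15},
\]
additions and depth $O(\log w)$. For $E\geqslant\sqrt w$ this replaces the saving factor $\log w$ in the main theorem of~\cite{K} by $w^{1/3+\delta}$. It also reduces the depth bound $\log_2w\cdot(\ceil{\log_2E}+1)$ given there. On a square image the size is $O(n^{8/3-\delta})$. If the operation is idempotent, the exponent drops to $21/8+\varepsilon$.

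The key idea is that a halfplane has a large interior, and that the interior can do the work of subtraction. We cut a halfplane problem into small problems and group them along parabolas. Within a group, each halfplane of one small problem contains all the points of every other one. The matrix of a group therefore has the small problems on its diagonal and ones everywhere else. We show that, in this position, sufficiently many copies of \emph{any} Boolean $a\times a$ matrix cost only $O(a^{1.28})$ additions per copy. To do so we take a fast matrix multiplication circuit and send the terms that should cancel to distinct off-diagonal entries, where ones are required anyway. The remaining off-diagonal entries are then filled in cheaply. Finally, our points lie on lattices, so the small problems have few types and the required copies are available.

The multiplication circuit is a variant of the simple construction of Coppersmith and Winograd~\cite{CW}, written without border rank in the manner of Pan's trilinear aggregation~\cite{Pan}. That very long rectangular products can be computed this efficiently goes back to Lotti and Romani~\cite{LR}. Proposition~\ref{prop:box} is the planar case of a result of B\'ar\'any and Vershik~\cite{BV}. We include proofs of the forms we need. Sharing one circuit between many copies of a matrix, as we do in the idempotent case, also underlies the separation of OR and SUM circuits by Find et al.~\cite{Find}. The steps that we believe to be new are the removal of subtraction (Lemma~\ref{lem:sim}) and the grouping (Lemma~\ref{lem:tracks}).

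Section~\ref{sec:facts} fixes the notation. Section~\ref{sec:padded} treats block diagonal matrices padded with ones and does not involve images. Section~\ref{sec:half} applies it to halfplanes on lattices. Section~\ref{sec:hough} proves the main theorem, and Section~\ref{sec:disc} discusses it.

\section{Notations and useful common facts}\label{sec:facts}

We write $\one(\cdot)$ for the indicator of a condition. Inside $O(\cdot)$, the symbol $\log z$ stands for $\log_2(z+2)$. The \emph{perimeter} of a matrix is its number of rows plus its number of columns. The complement of a Boolean matrix $A$ is $\bar A$. Matrices that differ only in the order of their rows and columns are identified. The constant $\delta$ is always $10^{-15}$.

We use the terminology of~\cite{K}. An \emph{ensemble} is a family of non-empty subsets, called \emph{patterns}, of a finite domain. A \emph{computation chain} is a sequence of ensembles that starts with the singletons and in which every pattern is a disjoint union of patterns of the preceding ensemble. Its \emph{weight} is the total number of binary unions. Its \emph{depth} is the sum, over the steps, of $\ceil{\log_2 k}$, where $k$ is the largest number of parts in a union of that step. The \emph{complexity} $\mu(\mathcal A)$ is the least weight of a chain ending in $\mathcal A$.

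It is convenient to work with matrices. A \emph{circuit} is a directed acyclic multigraph with distinguished inputs, which have no incoming edges, and outputs, which have no outgoing edges. It \emph{computes} the matrix whose entry $(x,y)$ is the number of paths from input $y$ to output $x$. Its \emph{size} is the number of edges, and its \emph{length} is the largest number of edges in a path. For a non-negative integer matrix $M$, let $\nu(M)$ be the least size of a circuit computing $M$.

Let $\nu_\vee(M)\leqslant\nu(M)$ be the least size of a circuit whose matrix has the same non-zero positions as $M$. For Boolean $M$, such a circuit evaluates the rows of $M$ correctly under any commutative, associative and idempotent operation.

Joining circuits in parallel or in series gives
\[
\nu(M+M'),\quad \nu(M\oplus M'),\quad \nu(MM')\ \leqslant\ \nu(M)+\nu(M').
\]
Transposing, passing to a submatrix, and adding zero rows or columns do not increase $\nu$. Also, $\nu(M)$ is at most the sum of the entries of $M$. The same rules hold for $\nu_\vee$.

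Among these operations only the product increases the length, and we never multiply more than a bounded number of factors. Consequently \emph{every upper bound on $\nu$ in this paper is attained by a circuit of bounded length}. We make no such claim for $\nu_\vee$.

\begin{proposition}\label{prop:intervals}
Let $M$ be a Boolean matrix of perimeter $z$. If, for some order of the columns, the ones of every row form at most two intervals, then $\nu(M)=O(z\log z)$. In particular this holds for all-ones matrices and for \emph{inequality matrices}, whose rows and columns carry labels and whose entries are $\one(\text{the two labels differ})$.
\end{proposition}
\begin{proof}
Sum every dyadic interval of columns directly from the inputs. Each row is a disjoint union of $O(\log z)$ dyadic intervals. This circuit has length $2$. For an inequality matrix, order the columns by label.
\end{proof}

\begin{proposition}\label{prop:chain}
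Suppose that all patterns of $\mathcal A$ have at most $w$ elements, and that the incidence matrix of $\mathcal A$ (rows are patterns, possibly repeated) has a circuit of size $S$ and length $\lambda$. Then $\mathcal A$ has a computation chain of weight at most $S$ and depth at most $\lambda\ceil{\log_2w}$.
\end{proposition}
\begin{proof}
Delete the inner nodes that lie on no path from an input to an output. Attach to each remaining node the set of inputs from which it is reachable. An input and an output are joined by at most one path. So the set of a non-input node is the disjoint union of the sets of its predecessors, and it has at most $w$ elements. Let the $i$-th ensemble consist of the sets of those nodes whose longest incoming path has at most $i$ edges. The $\lambda$-th ensemble contains $\mathcal A$.
\end{proof}

\section{Computing padded sums}\label{sec:padded}

\begin{definition}
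The \emph{padded sum} $\pad{A_1,\dots,A_m}$ of Boolean matrices has the \emph{blocks} $A_1,\dots,A_m$ on its diagonal and ones in all other positions. A block may have no rows or no columns. The padded sum of $m$ copies of $A$ is denoted by $\pad A_m$.
\end{definition}

Thus the complement of $\pad A_m$ is $I_m\otimes\bar A$, and $\pad{\pad A_m}_{m'}=\pad A_{mm'}$.

\subsection{Removing subtraction}

The matrix $\bar I$ is non-negative, but it equals $-I$ up to a matrix of rank one. We use this to imitate signs. In a large direct sum of such matrices, the rank-one corrections involve few intermediate sums and are cheap.

\begin{lemma}\label{lem:sim}
Fix an even number $d\geqslant2$. For all integers $s\geqslant1$ and $t\geqslant2$ there is an integer $m\leqslant s(2st^d)^{8d+4}$ with the following property. Let $D$ be a Boolean $s\times s$ matrix such that
\[
\bar D=Q-P,\qquad P=P_d\cdots P_1,\qquad Q=Q_{d+1}\cdots Q_1,
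\]
where all factors are non-negative integer matrices with at most $S$ rows and with row sums at most $t$. Then
\[
\nu(\pad D_m)=O(mSt\log m).
\]
The implied constant and the length of the circuit are bounded in terms of $d$.
\end{lemma}

\begin{proof}
Note that $s\leqslant S$. Choose a prime $p$ with $st^d\leqslant p\leqslant2st^d$, and put
\[
W=(\mathbb F_p^2)^{2d+1},\qquad Z=\ZZ/(s|W|)\ZZ,\qquad G=W\times Z,\qquad m=|G|=s|W|^2=sp^{8d+4}.
\]
For a subset $X$ of a finite abelian group, let $\Gamma(X)$ be the matrix indexed by that group with entries $\one(g-g'\in X)$. Index the $m$ copies of $D$ by $G$. Then $\pad D_m$ is an $s\times s$ array of $G\times G$ matrices. The matrix in position $(x,y)$ is $\Gamma(G)$ if $D_{xy}=1$, and $\Gamma(G\setminus\{0\})$ if $D_{xy}=0$.

Call a subset of a product of at most $2d+2$ groups \emph{simple} if it is a product of sets each of which is either $\{0\}$ or a subgroup with zero removed. If $X$ is simple, then $\Gamma(X)$ is a product of at most $2d+2$ matrices, each being the identity or a direct sum of inequality matrices. By Proposition~\ref{prop:intervals},
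\begin{equation}\label{eq:simple}
\nu(\Gamma(X))=O(m'\log m')\quad\text{for a simple set $X$ in a group of order $m'$.}
\end{equation}

Fix distinct lines $\Lambda_1,\dots,\Lambda_t$ through the origin of $\mathbb F_p^2$. Put $\Lambda_c^*=\Lambda_c\setminus\{0\}$ for $1\leqslant c\leqslant t$, and $\Lambda_0^*=\{0\}$. For a word $\sigma\in\{0,\dots,t\}^{2d+1}$ let
\[
B_\sigma=\Lambda^*_{\sigma_1}\times\dots\times\Lambda^*_{\sigma_{2d+1}}\subseteq W.
\]
The sets $B_\sigma$ are pairwise disjoint.

\medskip\noindent\emph{Step 1: separating the paths.}
Write $P_i=\sum_{c=1}^tP_{i,c}$, where each $P_{i,c}$ is Boolean and has at most one non-zero entry in each row. Let $X_{i,c}\subseteq G$ be the set with $\Lambda_c^*$ in the $i$-th coordinate and zero in all others. Define
\[
\widetilde P_i=\sum_{c=1}^tP_{i,c}\otimes\Gamma(X_{i,c}),\qquad \widetilde P=\widetilde P_d\cdots\widetilde P_1 .
\]
Define $\widetilde Q$ in the same way, using the coordinate $d+i$ for $Q_i$. By~\eqref{eq:simple}, both matrices have circuits of size $O(mSt\log m)$.

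Each product $P_{d,c_d}\cdots P_{1,c_1}$ is Boolean, and these products add up to $P$. So position $(x,y)$ of $\widetilde P$ holds the matrix
\[
\Gamma\Bigl(\bigsqcup_{\sigma\in\Pi}B_\sigma\times\{0\}\Bigr),
\]
where $\Pi=\Pi_{xy}$ is a set of $P_{xy}$ words whose non-zero letters are exactly the first $d$. Likewise $\widetilde Q$ gives a set $\Pi'$ of $Q_{xy}\leqslant t^{d+1}$ words whose non-zero letters are exactly the last $d+1$.

If $D_{xy}=0$, add the zero word to $\Pi$. In both cases we now have $|\Pi|=P_{xy}+\bar D_{xy}=|\Pi'|$. Position $(x,y)$ of $\pad D_m-\widetilde P-\widetilde Q$ holds $\Gamma(F_{xy})$, where
\[
F_{xy}=G\setminus\bigsqcup_{\sigma\in\Pi\cup\Pi'}B_\sigma\times\{0\}.
\]
It remains to compute the array of these non-negative matrices.

\medskip\noindent\emph{Step 2: tiling the remainder.}
Fix $(x,y)$ and match $\Pi$ with $\Pi'$ arbitrarily. Join each matched pair $\sigma,\sigma'$ by a \emph{route}, which is a sequence of words. Start from $\sigma$, write in the $d+1$ non-zero letters of $\sigma'$ one at a time, and then erase the non-zero letters of $\sigma$ one at a time. A route has $2d+2$ words, or $d+2$ words if $\sigma$ is the zero word. Both numbers are even.

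Different routes have no word in common. Indeed, if the last $d+1$ letters of a word on a route are all non-zero, they determine $\sigma'$. Otherwise nothing has been erased yet, and the first $d$ letters determine $\sigma$.

Let $\Omega$ be the set of all words on the routes. Then $F_{xy}$ is the disjoint union of
\begin{enumerate}
\item[(a)] the set $\bigl(W\setminus\bigcup_{\sigma\in\Omega}B_\sigma\bigr)\times Z$;
\item[(b)] the sets $B_\sigma\times(Z\setminus\{0\})$ for $\sigma\in\Omega$;
\item[(c)] the sets $B_\sigma\times\{0\}$, where $\sigma\in\Omega$ is not an end of its route.
\end{enumerate}
Along each route, the sets~(b) split into consecutive pairs, and so do the sets~(c). Call the union of such a pair a \emph{domino}. Two consecutive words differ in one position only, where one has $0$ and the other has some $c\neq0$. Hence a domino has the whole line $\Lambda_c$ as its factor in that position. It is therefore the preimage of a simple subset of $G/\Lambda$, where $\Lambda$ is one of $(2d+1)t$ fixed subgroups of order $p$. There are at most $(2d+1)t^{d+1}$ dominoes for each $(x,y)$.

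\medskip\noindent\emph{Step 3: the cost of the remainder.}
If $X$ is a union of cosets of a subgroup $\Lambda$, then
\[
\Gamma(X)=C_\Lambda^{\mathsf T}\,\Gamma(X/\Lambda)\,C_\Lambda,
\]
where $C_\Lambda$ sums over the cosets and has $m$ non-zero entries. We need the $(2d+1)t$ subgroups above and the subgroup $\{0\}\times Z$. For each of them, apply $C_\Lambda$ once for every $y$ and $C_\Lambda^{\mathsf T}$ once for every $x$. This takes $O(stm)$ edges in total.

Between these two layers, a set~(a) takes at most $|W|^2$ edges, so all of them take at most $s^2|W|^2=sm$. By~\eqref{eq:simple}, all dominoes take
\[
O\bigl(s^2t^{d+1}(m/p)\log m\bigr)=O(stm\log m)
\]
edges. Adding the circuits for $\widetilde P$ and $\widetilde Q$ completes the proof.
\end{proof}

\subsection{A bilinear identity}

For the rest of this section put
\[
k=12000,\qquad q=6k,\qquad J=kq^{2k-2},\qquad T=(q+3)^{2k},\qquad B=q^{2k+3}.
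\]
We have $qJ=q^{2k}/6$ and $T=q^{2k}(1+\frac1{2k})^{2k}<\mathrm e\,q^{2k}$. Since $(6\mathrm e)^4<71000<q$, it follows that
\begin{equation}\label{eq:TJ}
qJ<T<B,\qquad T<Jq^{5/4}.
\end{equation}

\begin{proposition}\label{prop:identity}
There are Boolean matrices $X$ and $Y$, of sizes $T\times qJ$ and $qJ\times T$, and integer linear forms $\gamma_1,\dots,\gamma_T$ such that
\[
I_J\otimes A=Y\operatorname{diag}\bigl(\gamma_1(A),\dots,\gamma_T(A)\bigr)X
\]
for every $q\times q$ matrix $A$. The absolute values of the coefficients of each form add up to less than $B$.
\end{proposition}
\begin{proof}
For $x,y,z\in\{0,\dots,q\}$ let $\chi(x,y,z)=1$ if at most one argument is zero and the non-zero arguments are equal. Let $\chi(x,y,z)=0$ otherwise. Checking the cases by the number of zeros gives
\begin{align*}
\chi(x,y,z)={}&\sum_{i=1}^q\one(x\in\{0,i\})\,\one(y\in\{0,i\})\,\one(z\in\{0,i\})\\
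&-\one(x\neq0)\,\one(y=0)\,\one(z=0)-\one(x=0)\,\one(y\neq0)\,\one(z=0)\\
&-\one(x=0)\,\one(y=0)\,\bigl(\one(z\neq0)+q\,\one(z=0)\bigr).
\end{align*}
Extend $\chi$ to words of length $2k$ by taking the product over all positions. Multiplying out, we get
\[
\chi(\mathbf x,\mathbf y,\mathbf z)=\sum_{\tau=1}^TX_\tau(\mathbf x)\,Y_\tau(\mathbf y)\,Z_\tau(\mathbf z),
\]
where $X_\tau$ and $Y_\tau$ are Boolean, and $Z_\tau$ takes integer values with $|Z_\tau|\leqslant q^{2k}$.

View a word as $k$ pairs of letters. Let $1\leqslant j\leqslant k$, let $\mathbf u\in\{1,\dots,q\}^{2k-2}$, and let $1\leqslant\rho,c\leqslant q$. There are $J$ choices of $(j,\mathbf u)$. Form $\mathbf x(j,\mathbf u,c)$ by inserting $(c,0)$ into $\mathbf u$ as the $j$-th pair. Form $\mathbf y(j,\mathbf u,\rho)$ by inserting $(0,\rho)$ instead. Let $\mathbf z(j,\rho,c)$ have $(c,\rho)$ as its $j$-th pair and zeros elsewhere.

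Since $\chi$ vanishes when two words have a zero in the same position,
\[
\chi\bigl(\mathbf x(j,\mathbf u,c),\,\mathbf y(j',\mathbf u',\rho),\,\mathbf z(j'',\rho',c')\bigr)
=\one(j=j'=j'',\ \mathbf u=\mathbf u',\ c=c',\ \rho=\rho').
\]
So we may take for $X$ and $Y$ the values of $X_\tau$ and $Y_\tau$ on these words, and put
\[
\gamma_\tau(A)=\sum_{j,\rho,c}Z_\tau(\mathbf z(j,\rho,c))\,A_{\rho c}.
\]
The absolute values of the coefficients add up to at most $kq^{2k+2}<B$.
\end{proof}

\subsection{Many copies of one matrix}

\begin{theorem}\label{thm:copies}
For every $a\geqslant2$ there is a positive integer $m_*=O(a^{2.4\cdot10^{12}})$ such that every Boolean $a\times a$ matrix $A$ satisfies
\[
\nu(\pad A_{m_*})=O(m_*\,a^{1.28}).
\]
\end{theorem}
\begin{proof}
Put $f=10^6$. Enlarging $A$ by a bounded factor, we may assume that $a=q^u$ with $u=fv$ for a positive integer $v$. Let $\theta=B^v=a^{0.024003}$ and $D=\pad A_{J^u}$. The $u$-th Kronecker power of the identity in Proposition~\ref{prop:identity} holds for Kronecker products of $q\times q$ matrices, and by linearity for all $a\times a$ matrices. Hence
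\[
\bar D=I_{J^u}\otimes\bar A=Y^{\otimes u}(\Delta^+-\Delta^-)X^{\otimes u},
\]
where $\Delta^+$ and $\Delta^-$ are diagonal matrices with integer entries in $[0,\theta^f)$.

The matrix $X^{\otimes u}$ is a product of $f$ factors of the form $I\otimes X^{\otimes v}\otimes I$. By~\eqref{eq:TJ}, each has at most $T^u$ rows and row sums at most $\theta$. The same holds for $Y^{\otimes u}$. A number with base-$\theta$ digits $c_1,\dots,c_f$, most significant first, equals
\[
\begin{pmatrix}\theta&c_f\end{pmatrix}
\begin{pmatrix}\theta&c_{f-1}\\0&1\end{pmatrix}\cdots
\begin{pmatrix}\theta&c_2\\0&1\end{pmatrix}
\begin{pmatrix}c_1\\1\end{pmatrix}.
\]
So each of $\Delta^\pm$ is a product of $f$ non-negative integer matrices with at most $2T^u$ rows and row sums at most $2\theta$.

Apply Lemma~\ref{lem:sim} to $P=Y^{\otimes u}\Delta^-X^{\otimes u}$ and $Q=I\cdot Y^{\otimes u}\Delta^+X^{\otimes u}$, with
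\[
d=3f,\qquad t=2\theta,\qquad s=(qJ)^u\leqslant a^{24000},\qquad S=2T^u\leqslant2J^ua^{5/4}.
\]
Put $m_*=mJ^u$, so that $\pad D_m=\pad A_{m_*}$. Since $st^d=O(a^{96009})$, we have
\[
m_*=O\bigl(a^{48000+96009\,(8d+4)}\bigr)=O(a^{2.4\cdot10^{12}}).
\]
The size of the circuit is $O(m_*a^{5/4}\theta\log a)=O(m_*a^{1.28})$.
\end{proof}

\section{Halfplane matrices}\label{sec:half}

\subsection{Cells and tracks}

A \emph{grid} is the image of $\ZZ^2$ under an invertible affine map of $\RR^2$. Its \emph{density} is the reciprocal of the absolute value of the determinant of the map. Put
\[
\Rows=[0,1)\times[0,1),\qquad \Cols=[0,1)\times[-2,0).
\]
For $\xi=(\alpha,u)$ and $\eta=(\beta,v)$ let
\[
\varphi(\xi,\eta)=\alpha\beta+u+v.
\]
If $\xi\in\Rows$ and $0\leqslant\beta<1$, then
\begin{equation}\label{eq:outside}
v\geqslant0\ \Longrightarrow\ \varphi\geqslant0,\qquad\qquad v<-2\ \Longrightarrow\ \varphi<0.
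\end{equation}
On $\Rows\times\Cols$ we have $|\varphi|\leqslant2$.

\begin{definition}
A \emph{halfplane matrix of density $K$} has its rows indexed by a subset of $\Rows$ and its columns by a subset of $\Cols$, each subset lying in some grid of density at most $K$. Its entries are $\one(\varphi(\xi,\eta)\geqslant0)$.
\end{definition}

Fix an integer $r\geqslant2$. A \emph{cell} is a triple of integers $c=(i,j,s)$ with $0\leqslant i,j<r$ and $0\leqslant s<r^2+r$. There are at most $2r^4$ cells. The \emph{local coordinates} $\xi_c=(\alpha',u')$ and $\eta_c=(\beta',v')$ are given by
\begin{equation}\label{eq:local}
\begin{aligned}
\alpha'&=r\alpha-i,&\qquad u'&=r^2u+j\alpha'-s,\\
\beta'&=r\beta-j,& v'&=r^2v+i\beta'+ij+s.
\end{aligned}
\end{equation}
Both maps are affine with determinant $r^3$, and
\begin{equation}\label{eq:selfsim}
\varphi(\xi_c,\eta_c)=r^2\varphi(\xi,\eta).
\end{equation}
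Let $\Rows_c=\{\xi\in\Rows\mid\xi_c\in\Rows\}$ and $\Cols_c=\{\eta\in\Cols\mid\eta_c\in\Cols\}$. Given $\xi\in\Rows$ and $j$, there is exactly one cell $c=(i,j,s)$ with $\xi\in\Rows_c$. Given $\eta\in\Cols$ and $i$, there are at most two cells $c=(i,j,s)$ with $\eta\in\Cols_c$.

\begin{definition}
A \emph{track} is a class of cells $(i,j,s)$ with the same values of
\[
i+j,\qquad j\bmod8,\qquad 2s-j^2+2j.
\]
For a track $\mathcal T$ put $\Rows_{\mathcal T}=\bigcup_{c\in\mathcal T}\Rows_c$ and $\Cols_{\mathcal T}=\bigcup_{c\in\mathcal T}\Cols_c$.
\end{definition}

The three quantities take at most $2r$, $8$ and $4r^2$ values respectively, so there are at most $64r^3$ tracks. Distinct cells of a track differ both in $i$ and in $j$. Hence both unions in the definition are disjoint.

\begin{lemma}\label{lem:tracks}
If $c$ and $c'$ are distinct cells of one track, then $\varphi>0$ on $\Rows_c\times\Cols_{c'}$. The rectangles $\Rows_{\mathcal T}\times\Cols_{\mathcal T}$ of distinct tracks are disjoint.
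\end{lemma}
\begin{proof}
Let $c=(i,j,s)$ and $c'=(i',j',s')$ lie on one track, possibly with $c=c'$. For some integer $d$,
\[
i'=i-8d,\qquad j'=j+8d,\qquad s'=s+8dj+32d^2-8d.
\]
Take $\xi\in\Rows_c$ and $\eta\in\Cols_{c'}$, with $\xi_c=(\alpha',u')$ and $\eta_{c'}=(\beta',v')$. By~\eqref{eq:local},
\begin{align*}
r^2\varphi(\xi,\eta)&=(i-i')j'+(s-s')+(j'-j)\alpha'+(i-i')\beta'+\varphi(\xi_c,\eta_{c'})\\
&=16d(2d+1)+8d(\alpha'+\beta'-1)+\varphi(\xi_c,\eta_{c'}).
\end{align*}
So $r^2\varphi(\xi,\eta)$ lies in the closed interval $I_d$ with centre $16d(2d+1)$ and radius $8|d|+2$.

List the integers as $d_0,d_1,d_2,\ldots=0,-1,1,-2,2,\ldots$ Then $d_k(2d_k+1)=k(k+1)/2$ and $|d_{k-1}|+|d_k|=k$. The centres of the $(k-1)$-th and the $k$-th interval differ by $16k$, while their radii add up to $8k+4<16k$. Thus the intervals are pairwise disjoint, and all of them except $I_0$ lie to the right of $I_0=[-2,2]$. This proves the first statement.

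It also shows that the pair $(\xi,\eta)$ determines $d$. The point $\eta$ determines $j'$, and therefore $j=j'-8d$. Finally $\xi$ and $j$ determine $c$, and hence the track.
\end{proof}

\begin{proposition}\label{prop:step}
Let $M$ be a padded sum of $b$ halfplane matrices of density $K$, and let $z$ be its perimeter. Then $M=M_0+\sum_{\mathcal T}M_{\mathcal T}$, where $\mathcal T$ runs over the tracks and
\begin{enumerate}
\item $M_0$ is Boolean and $\nu(M_0)=O_r(z\log z)$;
\item each $M_{\mathcal T}$ is a submatrix of $M$, extended by zeros, and this submatrix is a padded sum of halfplane matrices of density $K/r^3$;
\item these submatrices have at most $2r^4b$ blocks in total, and total perimeter at most $2rz$.
\end{enumerate}
\end{proposition}
\begin{proof}
Every row and every column of $M$ has coordinates in its own block. Let $M_{\mathcal T}$ be the submatrix formed by the rows with coordinates in $\Rows_{\mathcal T}$ and the columns with coordinates in $\Cols_{\mathcal T}$. By Lemma~\ref{lem:tracks}, these submatrices occupy disjoint sets of positions. Let $M_0$ be what remains of $M$.

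Divide the rows and the columns of $M_{\mathcal T}$ according to the block of $M$ and the cell of $\mathcal T$ to which they belong. For one block and one cell we obtain a halfplane matrix of density $K/r^3$, by~\eqref{eq:local} and~\eqref{eq:selfsim}. Entries between different blocks are ones because $M$ is a padded sum. Entries between different cells within a block are ones by Lemma~\ref{lem:tracks}. This proves~2. Statement~3 holds because there are at most $2r^4$ cells, and each row or column belongs to at most $2r$ of them.

To prove~1, classify a row $\xi$ by the set of cells $c$ with $\xi\in\Rows_c$. Classify a column $(\beta,v)$ by the number $j=\floor{r\beta}$ together with the numbers $\floor{r^2v+i(r\beta-j)}$ for $0\leqslant i<r$. There are $O_r(1)$ classes. The class of a column determines $\floor{v'}$ in~\eqref{eq:local} for every cell with that $j$. In particular it determines which sets $\Cols_c$ contain the column.

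Consider a row class and a column class. If their product meets some $\Rows_{\mathcal T}\times\Cols_{\mathcal T}$, then it lies inside it, and $M_0$ vanishes there. Otherwise take the cell $c$ that has the $j$ of the column class and whose $\Rows_c$ contains the row class. The column class lies outside $\Cols_c$, so either $v'\geqslant0$ on the whole class or $v'<-2$ on the whole class. By~\eqref{eq:outside} and~\eqref{eq:selfsim}, the value $\one(\varphi\geqslant0)$ is constant on the product. The corresponding part of $M_0$ is therefore an all-ones matrix or the inequality matrix of the block numbers. Proposition~\ref{prop:intervals} applies to both.
\end{proof}

\subsection{Blocks of small density}

For $K\geqslant1$ let $H_K$ be the set of pairs $(x,y)$ of positive integers with $xy\leqslant88K$. It has $O(K\log K)$ elements.

\begin{proposition}\label{prop:box}
If a finite set $X\subset\ZZ^2$ is not collinear and its convex hull has area at most $2K$, then an affine automorphism of $\ZZ^2$ maps $X$ into $H_K$.
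\end{proposition}
\begin{proof}
Let $P$ be the convex hull and $\sigma$ its area. Let $\lambda$ be the largest number such that $\lambda z\in P-P$ for some non-zero $z\in\ZZ^2$. Then $\lambda\geqslant1$ and $z$ is primitive. The symmetric convex set $P-P$ has area at least $\sigma$, so Minkowski's convex body theorem gives $\sigma\leqslant4\lambda^2$.

Change the basis so that $z=(1,0)$. The longest horizontal chord of $P$ now has length $\lambda$. If $W\geqslant1$ is the height of $P$, then $\lambda W/2\leqslant\sigma$, and so $W\leqslant8\lambda$.

Join a lowest and a highest point of $P$ by a segment. An integer horizontal shear makes the horizontal extent of this segment at most $W$. Every point of $P$ is within horizontal distance $\lambda$ of the segment. Hence $X$ lies in an axis-parallel box with at most
\[
(2\lambda+W+1)(W+1)\leqslant22\lambda W\leqslant44\sigma\leqslant88K
\]
integer points. Translate the lower left integer point of this box to $(1,1)$.
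\end{proof}

\begin{lemma}\label{lem:leaf}
Put $C=3\cdot10^{12}$. Let $M$ be a padded sum of $b$ halfplane matrices of density $K\geqslant1$, and let $z$ be its perimeter. Then
\[
\nu(M)=O\bigl(z\log z+bK^{1.29}+K^C\bigr),\qquad
\nu_\vee(M)=O\bigl(z\log z+K^2\log^2K\bigr).
\]
\end{lemma}
\begin{proof}
Call a block \emph{flat} if its row points are collinear or its column points are collinear. The function $\varphi$ is affine in each argument. So Proposition~\ref{prop:intervals} applies to a flat block or to its transpose, and all flat blocks together cost $O(z\log z)$.

Let $a=|H_K|$. In the coordinates of their grids, the rows and the columns of a non-flat block satisfy the assumptions of Proposition~\ref{prop:box}. Such a block is therefore a submatrix of an $H_K\times H_K$ matrix with entries $\one(\psi(\xi,\eta)\geqslant0)$, where $\psi$ is affine in each argument. Call this matrix the \emph{type} of the block. The function $\psi$ has nine coefficients, and each of its $a^2$ values is a linear form in them. An arrangement of $a^2$ hyperplanes in $\RR^9$ has $O(a^{18})$ faces, so there are $O(a^{18})$ types.

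Take $m_*$ from Theorem~\ref{thm:copies}. Divide the non-flat blocks into $b/m_*+O(a^{18})$ batches, each consisting of at most $m_*$ blocks of one type. The padded sum of a batch of type $A$ is a submatrix of $\pad A_{m_*}$. All batches together thus cost
\[
O\bigl((b+a^{18}m_*)\,a^{1.28}\bigr)=O(bK^{1.29}+K^C).
\]
Regard each flat block as a batch of its own. The entries of $M$ between different batches form an inequality matrix, which costs $O(z\log z)$. This proves the first bound.

For the second bound, cover all positions between different blocks by an inequality matrix. After that, additional paths between different blocks do no harm. Create one node for each point of $H_K$, and connect to it all the columns of non-flat blocks that were mapped to this point.

Closed halfplanes cut $O(a^2)$ different subsets from $H_K$. Every non-empty one is obtained from a smaller one, possibly empty, by adding one point. To see this, move the boundary line into general position without changing the subset, and then translate it until one point leaves. So $O(a^2)$ edges compute all these subsets. Each row of a non-flat block then needs at most one more edge.
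\end{proof}

\subsection{Complexity of a halfplane matrix}

\begin{theorem}\label{thm:half}
Let $M$ be a halfplane matrix of density $K\geqslant1$ and perimeter at most $2K$. Then
\[
\nu(M)=O(K^{4/3-2\delta}),\qquad\text{and}\qquad\nu_\vee(M)=O_\varepsilon(K^{5/4+\varepsilon})\ \text{ for every }\varepsilon>0.
\]
\end{theorem}
\begin{proof}
Regard $M$ as a padded sum with one block, and apply Proposition~\ref{prop:step} recursively $\ell$ times. Put $R=r^\ell$ and $K_0=K/R^3$. We obtain at most $64^\ell R^3$ padded sums of halfplane matrices of density $K_0$. They have at most $2^\ell R^4$ blocks in total, and total perimeter at most $2^{\ell+1}RK$. Every matrix that occurs is a submatrix of $M$, so its perimeter is at most $2K$. The remainders $M_0$ of all levels cost $O_r(2^\ell RK\log K)$ together.

If $K_0\geqslant1$, Lemma~\ref{lem:leaf} gives
\begin{align}
\nu(M)&=O_r\bigl(64^\ell\,(RK+R^4K_0^{1.29}+R^3K_0^C)\log K\bigr),\label{eq:sum}\\
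\nu_\vee(M)&=O_r\bigl(64^\ell\,(RK+R^3K_0^2)\log^2K\bigr).\label{eq:or}
\end{align}
In that case also $64^\ell\leqslant K^{6/\log_2r}$. The circuit for~\eqref{eq:sum} joins circuits of bounded length in parallel, so its length does not grow with $\ell$.

In~\eqref{eq:sum}, fix $r$ with $6/\log_2r<\delta$, and take the largest $\ell$ with $r^\ell\leqslant K^{C/(3C+1)}$. Then
\[
K_0\geqslant K^{1/(3C+1)},\qquad K_0^C=O(R),\qquad RK=R^4K_0,\qquad R^4K_0^{4/3}=K^{4/3}.
\]
The sum in the inner parentheses is therefore
\[
O(R^4K_0^{1.29})=O(K^{4/3}K_0^{-0.04})=O(K^{4/3-4\delta}),
\]
because $0.04/(3C+1)>4\cdot10^{-15}$. The factors $64^\ell$ and $\log K$ are each $O(K^\delta)$, and the first bound follows.

In~\eqref{eq:or}, fix $r$ with $6/\log_2r<\varepsilon/2$, and take the largest $\ell$ with $r^\ell\leqslant K^{1/4}$. Then $R$ and $K_0$ are both $\Theta_r(K^{1/4})$, and the second bound follows.
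\end{proof}

\section{The Hough ensemble}\label{sec:hough}

\subsection{Definition and reduction to halfplanes}

Consider an image of width $w\geqslant2$ and height $h\geqslant1$, and put $N=w-1$. As in~\cite{K}, the \emph{Hough ensemble} $\Lens$ with $E\geqslant1$ elevations consists of the cyclic lines
\[
\bigl\{\bigl(x,\ ([ex/N]+s)\bmod h\bigr)\ \big|\ 0\leqslant x<w\bigr\},\qquad 0\leqslant e<E,\quad 0\leqslant s<h.
\]
Let $M_\Lens$ be its incidence matrix, with rows indexed by $(e,s)$ and columns by the pixels $(x,y)$.

\begin{proposition}\label{prop:reduce}
Suppose that $\nu(A)\leqslant F$ for all halfplane matrices $A$ of density $\sqrt N$ and perimeter at most $2\sqrt N$. Then
\[
\nu(M_\Lens)=O\bigl(h\,(E+\sqrt w)\,(F+\sqrt w)\bigr).
\]
The same statement holds for $\nu_\vee$.
\end{proposition}
\begin{proof}
Cut the elevations and the abscissas into intervals of at most $L=\ceil{\sqrt N/2}\leqslant\sqrt N$ consecutive numbers. There are $O(E+\sqrt w)$ pairs of intervals, and we treat each pair separately. In one pair write $e=e_0+i$ and $x=x_0+j$ with $0\leqslant i,j<L$. Put
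\[
\alpha=\frac i{\sqrt N},\qquad \beta=\frac j{\sqrt N},\qquad U_i=\frac{(e_0+i)x_0}N+\frac12,\qquad V_j=\frac{e_0j}N,
\]
and let $u$ and $v$ be the fractional parts of $U_i$ and $V_j$. Then $0\leqslant\alpha,\beta<\frac12$, and
\[
[ex/N]=\floor{U_i}+\floor{V_j}+\floor\psi,\qquad\text{where}\quad\psi=\alpha\beta+u+v.
\]
The points $(\alpha,u)$ lie in the grid $\{(i/\sqrt N,\,U_i-g)\mid i,g\in\ZZ\}$, whose density is $\sqrt N$. Likewise the points $(\beta,v)$ lie in a grid of density $\sqrt N$.

Split the elevations into four groups according to the quarter $[u_0,u_0+\frac14)$ of $[0,1)$ that contains $u$. Split the abscissas in the same way according to $v$. On each of the sixteen pairs of groups, $\psi$ stays in an interval of length $\frac34$. So $\floor\psi\in\{c-1,c\}$ for some integer $c$.

Let $A^+$ and $A^-$ be the matrices, indexed by $i$ and $j$, with entries $\one(\psi\geqslant c)$ and $\one(\psi<c)$. Renumber the shifts by $s+\floor{U_i}$ and the ordinates by $y-\floor{V_j}$, both modulo $h$. The corresponding part of $M_\Lens$ becomes
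\[
A^+\otimes\Sigma^c+A^-\otimes\Sigma^{c-1},
\]
where $\Sigma$ is the $h\times h$ cyclic shift matrix. It costs at most $h(\nu(A^+)+\nu(A^-))$.

The entries of $A^+$ are $\one(\varphi\geqslant0)$ at the points $(\alpha,u)\in\Rows$ and $(\beta,v-c)$. Since $2N\psi$ is an integer, the condition $\psi<c$ is equivalent to $c-\frac1{2N}-\psi\geqslant0$. Hence the entries of $A^-$ are $\one(\varphi\geqslant0)$ at the points
\[
\Bigl(\tfrac12-\alpha,\ u_0+\tfrac14-u\Bigr)\in\Rows
\qquad\text{and}\qquad
\Bigl(\beta,\ c-\tfrac1{2N}-u_0-\tfrac14-\tfrac\beta2-v\Bigr).
\]
All these changes of coordinates are affine and preserve area. By~\eqref{eq:outside}, each of $A^\pm$ consists of zero columns, all-ones columns, and a halfplane matrix of density $\sqrt N$ and perimeter at most $2L$. The all-ones part needs one inner node and at most $2L$ edges. So $\nu(A^\pm)\leqslant F+2L$. The argument for $\nu_\vee$ is identical.
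\end{proof}

\subsection{Complexity bound}

\begin{theorem}\label{thm:main}
Let $\Lens$ be the Hough ensemble with $E\geqslant1$ elevations on an image of width $w\geqslant2$ and height $h\geqslant1$. Then
\[
\mu(\Lens)=O\bigl(h\,(E+\sqrt w)\,w^{2/3-\delta}\bigr),\qquad\delta=10^{-15},
\]
and this bound is attained by a computation chain of depth $O(\log w)$. Both implied constants are absolute. Moreover, for every $\varepsilon>0$,
\[
\nu_\vee(M_\Lens)=O_\varepsilon\bigl(h\,(E+\sqrt w)\,w^{5/8+\varepsilon}\bigr).
\]
\end{theorem}
\begin{proof}
By Theorem~\ref{thm:half} with $K=\sqrt N$, Proposition~\ref{prop:reduce} applies with $F=O(N^{2/3-\delta})$ for $\nu$, and with $F=O_\varepsilon(N^{5/8+\varepsilon})$ for $\nu_\vee$. The resulting circuit for $\nu$ joins circuits of bounded length in parallel, so it has bounded length. Every line has $w$ pixels, and Proposition~\ref{prop:chain} turns this circuit into the required chain.
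\end{proof}

\begin{corollary}\label{cor:square}
On an $n\times n$ image, $n\geqslant2$, the sums along all lines~\eqref{eq:lines} can be computed with $O(n^{8/3-\delta})$ additions in depth $O(\log n)$. For a commutative, associative and idempotent operation, $O_\varepsilon(n^{21/8+\varepsilon})$ operations suffice for every $\varepsilon>0$. Both statements hold for cyclic lines and for lines cut off at the image border.
\end{corollary}
\begin{proof}
For cyclic lines take $w=h=E=n$. For lines cut off at the border take $w=E=n$ and $h=2n$. A line~\eqref{eq:lines} that meets the image has $-n<s<n$, so all its ordinates lie in $(-n,2n)$. Reduction modulo $2n$ sends those outside $[0,n)$ into $[n,2n)$. The required incidence matrix is therefore a submatrix of $M_\Lens$.
\end{proof}

\section{Discussion}\label{sec:disc}

Corollary~\ref{cor:square} shows that $8/3$ is not the exponent of the additive complexity of the classical Hough transform. Every intermediate value of our summation circuit is a sum over a subset of one line, so the result holds for pixel values in any commutative semigroup. The circuit is of no practical use, because both the constants and the number of copies in Theorem~\ref{thm:copies} are enormous.

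We have made no attempt to optimize $\delta$. The loss can be seen by comparing~\eqref{eq:sum} with~\eqref{eq:or}. With an idempotent operation, about $K_0$ blocks of density $K_0$ are enough to pay for a shared circuit. With addition we need about $K_0^C$ of them, and most of this exponent comes from Lemma~\ref{lem:sim}. A more economical way of removing subtraction would improve $\delta$ directly. We do not know whether the exponent $21/8$ can be reached with additions, and we do not claim that either of our exponents is optimal.

The method relies on the blocks of ones supplied by Lemma~\ref{lem:tracks}. These exist because a digital line is a strip one pixel thick, which looks locally like a halfplane. Very thin ranges have no such interior, so Theorem~\ref{thm:half} is consistent with the lower bound for triangles in~\cite{Cha}. The lattice structure is used only in Lemma~\ref{lem:leaf}. It would be interesting to know whether the sums over $K$ arbitrary halfplanes in a set of $K$ arbitrary points can also be computed in $O(K^{4/3-c})$ additions for some $c>0$.

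\end{document}
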